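# Extrapolation Beyond the Training Parameters with Least-Squares-Based Neural Networks (LS-Net): Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric PDE solver used for inversion may be queried far from the parameters on which it was trained. This work determines how accurate the LS-Net method is at such parameters. For transmission problems with disjoint smooth inclusions, we prove that any network with loss $\epsilon^2$ on an arbitrarily small parameter box has error at most $\epsilon^{1-o(1)}$ at every choice of positive conductivities, whatever its size or training procedure. For analytic planar interfaces, the bound improves to $\epsilon\exp(C\sqrt{\log(1/\epsilon)})$, and $O(\log(1/\epsilon))$ training samples suffice. Corners change the answer. For general Lipschitz inclusions, the worst-case error is $\epsilon^{\theta+o(1)}$, and we identify $\theta$ as a harmonic measure determined by the essential spectrum of the Neumann–Poincaré operator. For one smooth inclusion, we also find the sharp subleading term. Exact minimizers of the loss attain the lower bounds. We apply the results to the three original LS-Net benchmarks and to two further geometries.

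## 1 Introduction

Surrogate models for parametric Partial Differential Equations (PDEs) are trained on a prescribed range of parameters. In an inverse problem the true parameter is unknown, so nothing guarantees that it lies in that range. One therefore needs to know what the training loss says about the error elsewhere.

Classical model reduction avoids this question by constructing the reduced space over the whole range of interest. For instance, Cohen, Dahmen, Dolbeault and Somacal [10] treat disjoint inclusions of arbitrary contrast by partitioning the full parameter range and approximating the solution on each piece.

The LS-Net method of Baharlouei, Taylor, Uriarte and Pardo [5], developed further in [4], uses a Neural Network (NN) to produce basis functions and a Least-Squares (LS) solver to compute their coefficients. One motivation given in [5] is that learned coefficients, as in DeepONet, can fail on unseen inputs even when the basis is adequate. The LS solver removes this source of error, but the basis is still fitted to the training distribution. The approximation theorem in [5] concerns that distribution only. We ask: *how much accuracy does a trained LS-Net retain at parameters it has never seen?*

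The closest earlier results concern analytic continuation. A bounded analytic function known to accuracy $\epsilon$ on an interval is determined elsewhere only to accuracy $\epsilon^\theta$ with $\theta<1$, and this power law is sharp [11, 14]. Entire functions behave better [6]. In learning theory, Kalavasis, Zadik and Zampetakis [15] transfer errors between distributions by polynomial anti-concentration, and Adcock, Brugiapaglia and Wang [1] obtain algebraic out-of-distribution rates for specially constructed estimators. Chebyshev approximation is used in [17] to relate two-phase responses at different contrasts, and meromorphy of the solution map underlies the Padé methods of [7]. To our knowledge, the optimal extrapolation rate of a learned trial space has not been determined. The usual holomorphy of the solution map gives only a power law that deteriorates with the distance from the training set.

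In this work, we determine the optimal exponent for transmission problems with disjoint Lipschitz inclusions. For smooth inclusions it equals one, so asymptotically no fraction of the correct digits is lost, however small the training box. For polygonal inclusions, a computable fraction is lost. The reason is that isolated poles of the solution map can be cleared by a determinant at little cost, whereas essential spectrum of positive capacity cannot. The tools are classical: the Neumann–Poincaré formulation [8, 16], determinant estimates [13], the Remez inequality [9], and potential theory [12, 19].

The analysis has some limitations. It uses the exact dual norm, so quadrature and test-space truncation errors are not included. The lower bounds are worst-case over the PDE data. The subleading term is proved sharp only for one inclusion.

Section 2 gives the framework and the main results, Section 3 applies them to model problems, and Section 4 concludes. The Appendix contains the proofs.

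## 2 Methodology

We first formulate the problem and introduce its interface operators. We then state the bounds for smooth inclusions, followed by the sharp rates.

### 2.1 Parametric residual minimization

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Let $\Omega_1,\dots,\Omega_Q$ be connected Lipschitz domains with pairwise disjoint closures in $\Omega$, such that $\Omega_0=\Omega\setminus\bigcup_q\overline{\Omega_q}$ is connected. We equip $\mathbb U=H_0^1(\Omega)$ with $\langle u,v\rangle=\int_\Omega\nabla u\cdot\nabla v$ and identify it with its dual. The conductivity is $p_q>0$ in $\Omega_q$ and $1$ in $\Omega_0$, so the PDE operator is
$$
\mathscr B^p=I+\sum_{q=1}^Q(p_q-1)T_q,\qquad \langle T_qu,v\rangle=\int_{\Omega_q}\nabla u\cdot\nabla v .
$$

We call $f,w\in\mathbb U$ *admissible data* if $\|f\|,\|w\|\le1$ and $f\perp H_0^1(\Omega_q)$ for all $q\geq 1$. The last condition says that there are no sources inside the inclusions. The right-hand side and exact solution are
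$$
l^p=f+\mathscr B^pw,\qquad \mathfrak u^p=w+(\mathscr B^p)^{-1}f .
$$
Up to scaling, this covers a Dirichlet lift $u_D$. Indeed, take a cut-off $\chi\in C_c^\infty(\Omega)$ equal to one near the inclusions, and set $w=-\chi u_D$ and $\langle f,v\rangle=-\int_\Omega\nabla((1-\chi)u_D)\cdot\nabla v$.

Let $W\subset\mathbb U$ be finite-dimensional. In the LS-Net method, $W$ is the span of the network outputs. The LS solution $u^{p,W}$ is the minimizer in the first of the losses
$$
\mathcal L^p(W)=\min_{u\in W}\|\mathscr B^pu-l^p\|^2,\qquad \mathcal L_\mu(W)=\int_{\mathbb P}\mathcal L^p(W)\,d\mu(p).
$$
The training set is a box $\mathbb P=\prod_qE_q$, with $E_q=[a_q,b_q]$ and $0<a_q<b_q$. The probability measure $\mu$ has a density bounded above and away from zero on $\mathbb P$. With $\gamma^p=\min\{1,p_1,\dots,p_Q\}$ and $\vartheta^p=\max\{1,p_1,\dots,p_Q\}$, we have
$$
\operatorname{dist}(\mathfrak u^p,W)\le\|u^{p,W}-\mathfrak u^p\|\le\frac{\sqrt{\mathcal L^p(W)}}{\gamma^p}\le\frac{\vartheta^p}{\gamma^p}\operatorname{dist}(\mathfrak u^p,W).\tag{1}
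$$
For $p\in(0,\infty)^Q$, we study the worst-case extrapolation error
$$
\omega_p(\epsilon)=\sup\big\{\|u^{p,W}-\mathfrak u^p\| : (f,w)\text{ admissible},\ \dim W<\infty,\ \mathcal L_\mu(W)\le\epsilon^2\big\}.
$$
Throughout, $0<\epsilon<1/3$ and $L=\log(1/\epsilon)$.

### 2.2 Interface operators

The space $\ker T_q$ consists of the functions that are constant on $\Omega_q$, and $\ker(I-T_q)=H_0^1(\Omega_q)$. Let $H_q$ be the orthogonal complement of their sum. Its elements are harmonic in $\Omega\setminus\partial\Omega_q$. The self-adjoint operator
$$K_q=(I-2T_q)|_{H_q}$$
is the variational form of twice the Neumann–Poincaré operator. It is compact when $\partial\Omega_q$ is $C^2$ [8, 16], and it always satisfies $\|K_q\|<1$ (Proposition A.1). On $H_1\times\dots\times H_Q$, we define
$$
(K\xi)_q=K_q\xi_q-2\sum_{q'\ne q}T_q\xi_{q'} .
$$
We also use the Möbius maps
$$
t(z)=\frac{z-1}{z+1},\qquad \sigma(\lambda)=-\frac{1+\lambda}{1-\lambda},\qquad t(\sigma(\lambda))=\frac1\lambda .
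$$

### 2.3 Extrapolation for smooth inclusions

**Theorem 2.1.** *Assume that every $K_q$ is compact. Let $(s_j)$ be a positive non-increasing sequence that tends to zero and bounds the singular values of $K$. Set*
$$n(\epsilon)=\min\{n\ge1:s_1s_2\cdots s_n\le\epsilon\}.$$
*There is a constant $C$, depending only on the geometry, $\mu$ and $s_1$, such that for all admissible data and every $W$ with $\mathcal L_\mu(W)\le\epsilon^2$,*
$$
\sup_{p\in(0,\infty)^Q}\operatorname{dist}(\mathfrak u^p,W)\le C^{n(\epsilon)}\epsilon .
$$
*Hence $\omega_p(\epsilon)\le(\vartheta^p/\gamma^p)\,C^{n(\epsilon)}\epsilon$. Moreover:*

1. *$n(\epsilon)=o(L)$ in all cases;*
2. *one can take $n(\epsilon)=O(L/\log L)$ if the interfaces are $C^\infty$;*
3. *one can take $n(\epsilon)=O(\sqrt L)$ if $d=2$ and the interfaces are analytic Jordan curves.*

The loss may be replaced by its Monte Carlo discretization on a small batch, even if the network is trained on that same batch.

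**Corollary 2.2.** *In case 3, fix admissible data and $0<\delta<1$. Let $P$ consist of at least $C(L+\log(1/\delta))$ independent samples from $\mu$. With probability at least $1-\delta$, every $W$ with $|P|^{-1}\sum_{p\in P}\mathcal L^p(W)\le\epsilon^2$ satisfies*
$$
\sup_{p\in(0,\infty)^Q}\operatorname{dist}(\mathfrak u^p,W)\le\epsilon\,e^{C\sqrt L}.
$$

### 2.4 Sharp extrapolation rates

We return to general Lipschitz inclusions. The *critical set* of $\Omega_q$ is the compact set
$$\Sigma_q=\sigma(\operatorname{spec}_{\rm ess}K_q)\subset(-\infty,0).$$
Let $\theta_q(z)$ be the harmonic measure of $E_q$ at $z$ in $\widehat{\mathbb C}\setminus(E_q\cup\Sigma_q)$, with $\theta_q=1$ on $E_q$.

**Theorem 2.3.** *For every $p\in(0,\infty)^Q$,*
$$
\lim_{\epsilon\to0}\frac{\log\omega_p(\epsilon)}{\log\epsilon}=\min_{1\le q\le Q}\theta_q(p_q).
$$
*In particular, the exponent equals one for all $p$ if and only if every $\Sigma_q$ has zero logarithmic capacity.*

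For one smooth inclusion, the next term is governed by the Chebyshev numbers of the spectrum,
$$
\tau_n=\min_{\lambda_1,\dots,\lambda_n\in\operatorname{spec}K}\ \max_{\lambda\in\operatorname{spec}K}\ \prod_{j=1}^n|\lambda-\lambda_j|,\qquad \nu(\epsilon)=\min\{n\geq1:\tau_n\le\epsilon\}.
$$

**Theorem 2.4.** *Let $Q=1$ and $\mathbb P=[a,b]$, and let $K$ be compact and of infinite rank. For every $p\in(0,\infty)\setminus[a,b]$, as $\epsilon\to0$,*
$$
\omega_p(\epsilon)=\epsilon\, e^{(g(p)+o(1))\nu(\epsilon)},\qquad g(p)=\operatorname{arccosh}\left|\frac{2t(p)-t(a)-t(b)}{t(b)-t(a)}\right| .
$$

Better training does not improve either rate.

**Proposition 2.5.** *Fix $q$, a nondegenerate compact interval $J\subset(0,\infty)\setminus E_q$, and the coordinates $p_{q'}$ for $q'\neq q$. Assume that (a) $\Sigma_q$ has positive capacity, or (b) the hypotheses of Theorem 2.4 hold. For every large $N$, there are admissible data with the following property. Let $\dim W\le N$, and suppose that $\epsilon_N^2=\mathcal L_\mu(W)$ is at most twice the infimum over such spaces. Then $0<\epsilon_N\to0$, and for some $p_q\in J$,*
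$$
\|u^{p,W}-\mathfrak u^p\|\ge\begin{cases}\epsilon_N^{\theta_q(p_q)+o(1)}&\text{in case (a)},\\[1mm] \epsilon_N\,e^{(g(p)+o(1))\nu(\epsilon_N)}&\text{in case (b)}.\end{cases}
$$

**Remark 2.6.** The upper bounds hold for every architecture with outputs in $\mathbb U$. The lower bounds on $\omega_p$ hold for every family of architectures whose outputs are dense in $\mathbb U^N$ for each $N$. This is because the loss and the error depend continuously on a linearly independent basis.

## 3 Model Problems

### 3.1 Damped oscillator and one-dimensional Helmholtz equation

The first two benchmarks of [5] fall under Remark A.7. For the oscillator $p_1u''+u'+p_2u=0$ with fixed initial values, the solution is an entire $H^2$-valued function of $y=(1/p_1,p_2/p_1)$.

For the Helmholtz problem, the diffusion coefficient $p_1$ takes two values $p_{11},p_{12}$, and the wavenumber is $p_2$. Put $y=(p_{11}^{-1/2},p_{12}^{-1/2},p_2)$ and introduce the flux $v=p_1u'$. On the $k$-th subinterval, the equations are
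$$u'=y_k^2v,\qquad v'=-y_3^2u+f,$$
and the impedance conditions are $y_1v(0)=-iy_3u(0)$ and $y_2v(1)=iy_3u(1)$. These conditions form a $2\times2$ system for $(u(0),v(0))$ with entries that are entire in $y$. Its determinant $D(y)$ is nonzero at positive parameters by uniqueness, and $D\mathfrak u^p$ is entire.

In both benchmarks, a loss $\epsilon^2$ therefore gives an error of at most $\epsilon^{1-o(1)}$ on every compact set of positive parameters.

### 3.2 Transmission problem with circular inclusions

The third benchmark of [5] has four disks in $(-1,1)^2$ and is trained on $[1,10]^4$. Theorem 2.1 gives
$$
\|u^{p,W}-\mathfrak u^p\|\le\frac{\vartheta^p}{\gamma^p}\,\epsilon\,e^{C\sqrt{\log(1/\epsilon)}},\qquad p\in(0,\infty)^4 .
$$
This includes inclusions that are less conductive than the background, none of which occur in training. With a larger $C$, the same estimate holds after training only on $[1,1.01]^4$.

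Corollary 2.2 also applies to the span of $N$ random snapshots from the training box, whose empirical loss is zero. With probability at least $1-Ce^{-cN}$, this span approximates the solutions at all contrasts to accuracy $Ce^{-cN}$.

### 3.3 Transmission problem with square inclusions

Replace the disks by squares and keep $\mathbb P=[1,10]^4$. By Perfekt and Putinar [18] (see also [8]), $\operatorname{spec}_{\rm ess}K_q=[-\frac12,\frac12]$, so $\Sigma_q=[-3,-\frac13]$. The harmonic measure of two real slits is the real part of an elliptic integral. Writing $\Pi(s)=(s+3)(s+\frac13)(s-1)(s-10)$, we obtain
$$
\theta_q(z)=1-\frac{\int_{I_z}|\Pi(s)|^{-1/2}\,ds}{\int_{-1/3}^1|\Pi(s)|^{-1/2}\,ds},\qquad z>0,
$$
where $I_z$ joins $z$ to the nearest point of $[1,10]$. The limits as $z\to\infty$ and $z\to0$ are approximately $0.66$ and $0.35$. In the worst case, the network thus retains about two thirds of its digits for a very good conductor, and about one third for a very poor one.

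### 3.4 Concentric inclusion

Let $\Omega$ be the unit ball and $\Omega_1$ the concentric ball of radius $\rho$. Separation of variables gives the eigenvalues of $K$:
$$
\lambda_k=\frac{d-2+2k\rho^{2k+d-2}}{2k+d-2},\qquad k\ge1 .
$$
The number $\tau_n$ is at most the product of the $n$ largest distinct eigenvalues. Conversely, the $n$-th divided difference of a monic polynomial of degree $n$ equals one. Hence
$$\tau_n\ge\frac1{n+1}\min_j\prod_{i\ne j}|\lambda_i-\lambda_j|$$
for any selection of $n+1$ distinct eigenvalues.

For $d=2$, select $\lambda_1,\dots,\lambda_{n+1}$ and use $|\lambda_i-\lambda_j|\ge(1-\rho^2)\max\{\lambda_i,\lambda_j\}$. This gives $\log\tau_n=-n^2\log(1/\rho)+O(n)$. For $d\ge3$ and large $n$, select $\lambda_n,\dots,\lambda_{2n}$ and use $|\lambda_i-\lambda_j|\ge c|i-j|/n^2$. This gives $\log\tau_n=-n\log n+O(n)$. Theorem 2.4 now yields
$$
\log\frac{\omega_p(\epsilon)}{\epsilon}\sim\begin{cases}g(p)\sqrt{L/\log(1/\rho)},&d=2,\\[1mm] g(p)\,L/\log L,&d\ge3.\end{cases}
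$$
Thus the orders in cases 2 and 3 of Theorem 2.1 cannot be improved in general.

## 4 Conclusions

We determined how much accuracy the LS-Net loss certifies outside the training range of a transmission problem. For smooth inclusions, the guarantee extends to all conductivities with a factor that grows more slowly than any power of $1/\epsilon$. For general Lipschitz inclusions, the exact exponent is a harmonic measure, and corners make it smaller than one. These rates do not depend on the network size, and exact minimization of the loss does not improve them.

Two questions remain open. We do not know whether the order $\sqrt L$ is optimal for several interacting disks. We also do not treat subdomains that meet at junctions, where the critical set couples several parameters.

## Appendix: Proofs of the extrapolation theorems

Constants $c,C>0$ never depend on the data, $W$, $\epsilon$, $n$ or $N$. Spaces are complexified when needed. A vector $t\in\mathbb C^Q$ acts on $\prod_qH_q$ by componentwise multiplication. We write $\mathcal C=[-1,1]^Q$ and $t(p)=(t(p_q))_q$. We repeatedly use
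$$
\operatorname{dist}(\mathfrak u^p,W)=\sup\{|\langle\mathfrak u^p,\phi\rangle|:\phi\perp W,\ \|\phi\|=1\}.\tag{2}
$$

### Reduction to the interfaces

Since $H_{q'}\perp H_0^1(\Omega_q)$ for all $q,q'\geq1$, the operator $T_q$ maps $H_{q'}$ into $H_q$. Hence $K$ is well defined.

**Proposition A.1.** *We have $\|K_q\|<1$. For $q'\ne q$, the singular values of $T_q|_{H_{q'}}$ are $O(\exp(-cj^{1/(d-1)}))$. Those of $K$ are $O(j^{-1/(d-1)})$ for $C^\infty$ interfaces, and $O(e^{-cj})$ for analytic Jordan curves in the plane.*

These estimates are essentially known; see [2] for the analytic case. We include the short arguments.

*Proof.* Let $\xi\in H_q$. By the extension theorem and the Poincaré inequality, there is $\tilde\xi\in\mathbb U$ with $\xi-\tilde\xi\in\ker T_q$ and $\|\tilde\xi\|\le C\|\nabla\xi\|_{L^2(\Omega_q)}$. Orthogonality gives $\|\xi\|\le\|\tilde\xi\|$, so $T_q\ge c$ on $H_q$. Extending from the exterior gives $I-T_q\ge c$ in the same way. Hence $\|K_q\|<1$.

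Next, cover $\overline{\Omega_q}$ by finitely many balls whose doubles lie in $\Omega\setminus\overline{\Omega_{q'}}$. Any $\xi\in H_{q'}$ is harmonic on the doubled balls. Requiring its Taylor polynomials of degree $m$ at the centers to vanish imposes $O(m^{d-1})$ conditions. Under these conditions, $\|T_q\xi\|\le C2^{-m}\|\xi\|$, which proves the second claim.

It remains to bound the diagonal blocks. The form $\langle K_q\xi,\xi\rangle$ is the exterior energy of $\xi$ minus its interior energy. For a $C^\infty$ interface, the two Dirichlet-to-Neumann maps have the same principal symbol. Therefore $|\langle K_q\xi,\xi\rangle|\le C\|\xi\|^2_{L^2(\partial\Omega_q)}$, whereas $\|\xi\|\asymp\|\xi\|_{H^{1/2}(\partial\Omega_q)}$. The min–max principle and Weyl's law give the algebraic rate.

For an analytic curve, map an annulus $e^{-\alpha}<|z|<e^\alpha$ conformally onto a neighborhood of the curve in $\Omega$, sending the unit circle to the curve. Suppose that the Fourier coefficients $\hat\xi_k$ of the trace vanish for $|k|\le m$. Both energies then lie between
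$$
2\pi\sum_{|k|>m}|k|\tanh(\alpha|k|)|\hat\xi_k|^2\quad\text{and}\quad2\pi\sum_{|k|>m}|k|\coth(\alpha|k|)|\hat\xi_k|^2 .
$$
The first quantity is the least energy on a half-annulus with the other boundary free. The second is the energy of an extension vanishing on that boundary. Thus $|\langle K_q\xi,\xi\rangle|\le Ce^{-2\alpha m}\|\xi\|^2$ on a subspace of codimension at most $2m+1$, and min–max applies again. ∎

**Proposition A.2.** *The operator $I-tK$ is invertible for $t\in\mathcal C$, with uniformly bounded inverse. Let $\tilde f=(2T_qf)_q$, so that $\|\tilde f\|\le2$, and let $\xi(t)=(I-tK)^{-1}t\tilde f$. Then*
$$
\mathfrak u^p=w+f-\sum_q\xi_q(t(p)).
$$

*Proof.* With $u=f-\sum_q\xi_q$, the equation $\xi=t(\tilde f+K\xi)$ reads
$$
(1-t_q)\xi_q=2t_qT_qu .\tag{3}
$$
For $t=t(p)$, this says $\xi_q=(p_q-1)T_qu$, and hence $\mathscr B^pu=f$.

By Proposition A.1, $I-tK$ is a compact perturbation of an invertible operator for $t\in\mathcal C$. It therefore suffices to prove injectivity, so let $f=0$ in (3). If $t_q<1$, then $\langle\xi_q,u\rangle\ge-\langle T_qu,u\rangle$. If $t_q=1$, then $u\in\ker T_q\perp H_q$, and both sides of this inequality vanish. Summing gives
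$$\|u\|^2\le\sum_q\langle T_qu,u\rangle .$$
It follows that $u=0$ on $\Omega_0$. Thus $u$ belongs to $\bigoplus_{q\ge1}H_0^1(\Omega_q)$ and is also orthogonal to that space, so $u=0$. The distributions $\Delta\xi_q$ have disjoint supports and sum to zero, so every $\xi_q$ vanishes. The uniform bound follows from the compactness of $\mathcal C$. ∎

For a real unit vector $\phi$, set
$$h_\phi(t)=\Big\langle w+f-\sum_q\xi_q(t),\phi\Big\rangle .$$
Then $h_\phi(t(p))=\langle\mathfrak u^p,\phi\rangle$, and $|h_\phi|\le C$ on $\mathcal C$.

### Upper bounds

**Lemma A.3.** *Let $K=K'+K''$, where $K'$ has rank at most $n$ and singular values bounded by $s_1\ge\dots\ge s_n$. Suppose that $Z(t)=(I-tK'')^{-1}t$ exists on an open set $G\subset\mathbb C^Q$ containing $\mathcal C$, and that $\|Z\|\le R$ there, with $R\ge1$. Put $D(t)=\det(I-Z(t)K')$. Then $Dh_\phi$ extends holomorphically to $G$, and*
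$$
\sup_G|Dh_\phi|\le CR\prod_{j=1}^n(1+Rs_j),\qquad \inf_{\mathcal C}|D|\ge(1+Cs_1)^{-n}.
$$

*Proof.* We have $\xi=(I-ZK')^{-1}Z\tilde f$. Factoring $K'$ through $\mathbb C^n$ and applying Cramer's rule shows that $D\xi$ is holomorphic.

For a finite-rank operator $Y$, both $|\det(I-Y)|$ and $\|\det(I-Y)(I-Y)^{-1}\|$ are at most $\prod_j(1+s_j(Y))$, where $s_j(Y)$ are its singular values [13, Chapters IV–V]. Taking $Y=ZK'$ gives the first bound. On $\mathcal C$, we have
$$(I-ZK')^{-1}=I+(I-tK)^{-1}tK'.$$
Taking determinants gives the second bound. ∎

**Proposition A.4.** *Under the hypotheses of Theorem 2.1, let $A\subset\mathcal C$ have Lebesgue measure at least $\eta>0$. Then, for every $n\ge1$,*
$$
\sup_{\mathcal C}|h_\phi|\le C_\eta^n\Big(\sup_A|h_\phi|+s_1\cdots s_n\Big).
$$

*Proof.* If $s_n>1/4$, the claim follows from $|h_\phi|\le C$. Otherwise, let $K'$ be the rank-$n$ truncated singular value decomposition of $K$, so that $\|K''\|\le s_n$. Put $R=1/s_n\ge4$. On the polydisc of radius $R/2$, a Neumann series gives $\|Z\|\le R$. Since $1+Rs_j\le2Rs_j$ for $j\le n$, Lemma A.3 yields
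$$|Dh_\phi|\le CR(2R)^ns_1\cdots s_n$$
on that polydisc.

Let $\pi_n$ be the Taylor polynomial of $Dh_\phi$ of total degree $n$. Cauchy's estimate along complex lines through the origin gives
$$
\sup_{\mathcal C}|Dh_\phi-\pi_n|\le2(R/2)^{-n-1}\,CR(2R)^ns_1\cdots s_n=C4^{n+1}s_1\cdots s_n .\tag{4}
$$
The Remez inequality of Brudnyi and Ganzburg [9] states that, for a measurable subset $A$ of a convex body $\mathcal C\subset\mathbb R^Q$, every real polynomial $\pi_n$ of degree at most $n$ satisfies
$$
\sup_{\mathcal C}|\pi_n|\le\big(4Q|\mathcal C|/|A|\big)^n\sup_A|\pi_n| .\tag{5}
$$
Finally, $\|Z\|\le2$ on $\mathcal C$, so $(1+Cs_1)^{-n}\le|D|\le(1+2s_1)^n$ there. Combining this with (4) and (5) proves the claim. ∎

*Proof of Theorem 2.1.* The operator $K$ is compact by Proposition A.1, so a sequence $(s_j)$ as in the statement exists. Let $\phi\perp W$ be a unit vector. By (1) and Markov's inequality, $|h_\phi(t(p))|\le C\epsilon$ on a set of $\mu$-measure at least $1/2$. The image of this set under $t$ has Lebesgue measure at least some $\eta(\mu)>0$. Apply Proposition A.4 with $n=n(\epsilon)$, and then use (2) and (1).

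Case 1 follows from $(s_1\cdots s_n)^{1/n}\to0$. In cases 2 and 3, Proposition A.1 allows $s_1\cdots s_n\le C^n(n!)^{-1/(d-1)}$ and $s_1\cdots s_n\le C^ne^{-cn^2}$, respectively. ∎

*Proof of Corollary 2.2.* Choose $K'$ of rank $k\le CL$ with $\|K-K'\|\le\epsilon$. Let $Y$ be spanned by $w+f$, the $\tilde f_q$, and the components of the vectors in the range of $K'$. Then $\dim Y\le1+Q(k+1)$. Since $\xi=t(\tilde f+K\xi)$, every $\mathfrak u^p$ lies within $C\epsilon$ of its orthogonal projection $y^p$ onto $Y$.

The sets $\{p:\langle y^p,\phi\rangle>s\}$, with $\phi\in\mathbb U$ and $s\in\mathbb R$, form a class of VC dimension at most $\dim Y+1$. We apply the Vapnik–Chervonenkis theorem [3, Chapter 4]. If $|P|\ge C(\dim Y+1+\log(1/\delta))$, then with probability at least $1-\delta$ the empirical and true measures of all these sets differ by at most $1/8$.

On this event, let $W$ be as in the statement and let $\phi\perp W$ be a unit vector. At most one eighth of the samples satisfy $\mathcal L^p(W)>8\epsilon^2$. Therefore, for a suitable $C$, each of the two sets $\{p:\pm\langle y^p,\phi\rangle>C\epsilon\}$ has $\mu$-measure at most $1/4$. It follows that $|h_\phi(t(p))|\le C'\epsilon$ on a set of $\mu$-measure at least $1/2$, and we conclude as in Theorem 2.1. ∎

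*Proof of the upper bound on $\omega_p$ in Theorem 2.3.* We use the following consequence of the product property of the relative extremal function [12]. Let $I_q$ be compact intervals in bounded planar domains $G_q$, and let $\hat\theta_q$ be the harmonic measure of $I_q$ in $G_q\setminus I_q$, extended by one on $I_q$. If $F$ is holomorphic with $|F|\le1$ on $\prod_qG_q$ and $|F|\le\eta\le1$ on $\prod_qI_q$, then
$$
|F(t)|\le\eta^{\min_q\hat\theta_q(t_q)}.\tag{6}
$$

Fix $0<\delta<1-\max_q\|K_q\|$, and set
$$
\Lambda_q=\operatorname{spec}_{\rm ess}K_q\cup\{0\},\qquad G_q=\{0\}\cup\{z\ne0:\operatorname{dist}(1/z,\Lambda_q)>\delta\}.
$$
Each $G_q$ is a bounded domain containing $[-1,1]$. The operator $K_q$ has finitely many eigenvalues, counted with multiplicity, at distance greater than $\delta/2$ from $\Lambda_q$. Replace them by zero, and call the resulting block-diagonal operator $K^0$. Then $\|(I-tK^0)^{-1}t\|\le2/\delta$ on $G=\prod_qG_q$.

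The difference $K-K^0$ is compact, so it is the sum of a finite-rank operator $K'$ and an operator of norm at most $\delta/4$. Lemma A.3 therefore applies with $K''=K-K'$ and $R=4/\delta$. It gives $|Dh_\phi|\le C_\delta$ on $G$, with $|D|^{\pm1}\le C_\delta$ on $\mathcal C$.

Let $\mathcal L_\mu(W)\le\epsilon^2$ and $\phi\perp W$. On the box $t(\mathbb P)$, the function $Dh_\phi$ has $L^2$ norm at most $C_\delta\epsilon$. Its derivatives of each fixed order are bounded there by Cauchy's estimates. The Gagliardo–Nirenberg inequality then bounds its supremum on the box by $C_\delta\epsilon^{1-\delta}$. Applying (6) with $I_q=t(E_q)$, followed by (2) and (1), gives
$$
\omega_p(\epsilon)\le C_{\delta,p}\,\epsilon^{(1-\delta)\min_q\hat\theta_q(t(p_q))}.
$$
As $\delta\to0$, the domains $t^{-1}(G_q)$ exhaust $\widehat{\mathbb C}\setminus(\Sigma_q\cup\{-1\})$. Harmonic measure is conformally invariant, converges under exhaustion, and is unaffected by deleting a point. Thus $\hat\theta_q(t(p_q))\to\theta_q(p_q)$. ∎

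### Lower bounds and sharp asymptotics

Fix $q$ and write $E=E_q=[a,b]$. We treat both cases of Proposition 2.5 together, setting
$$S=\Sigma_q\ \text{ in case (a)},\qquad S=\sigma(\operatorname{spec}K)\ \text{ in case (b)}.$$
In either case, $S$ is an infinite compact subset of $(-\infty,0)$. Define the conformal map $\zeta:\widehat{\mathbb C}\setminus E\to\{|\zeta|<1\}$ and the Blaschke factors $\beta_s$ by
$$
z=\frac{a+b}2+\frac{b-a}4\Big(\zeta+\frac1\zeta\Big),\qquad \beta_s(z)=\frac{\zeta(z)-\zeta(s)}{1-\zeta(s)\zeta(z)},\quad s\in S.
$$
Uniformly for $s,z\in S$, we have $|\beta_s(z)|=|\beta_z(s)|\asymp|z-s|$, $|\beta_s'(s)|\asymp1$, and $|\beta_s(z)|\le1-c$.

Choose Fekete points $\sigma_1,\dots,\sigma_N\in S$, that is, points maximizing $\prod_{i<j}|\beta_{\sigma_i}(\sigma_j)|$. They are distinct. Put
$$
B=\prod_{j=1}^N\beta_{\sigma_j},\qquad B_j=B/\beta_{\sigma_j},\qquad m_N=\min_j\max_S|B_j| .
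$$
By maximality, $|B_j(\sigma_j)|=\max_S|B_j|$. Consequently,
$$
\min_j|B'(\sigma_j)|\asymp m_N\le(1-c)^{N-1}.\tag{7}
$$

**Lemma A.5.** *Let $\hat\tau_n$ be the least maximum modulus on $S$ of a product of $n$ factors $\beta_s$, $s\in S$. Then*
$$
\hat\tau_{N-1}\le m_N\le CN\hat\tau_{N-1},\tag{8}
$$
*and $m_N^{1/N}$ converges. Furthermore, let $h(z)=h_0+\sum_{k\ge1}h_k/(z-z_k)$, with $z_k\in S$ and $\sum|h_k|<\infty$. For every finite product $\tilde B$ of factors $\beta_s$ and every $z\in\mathbb C\setminus(E\cup S)$,*
$$
|\zeta(z)\tilde B(z)h(z)|\le\frac{\|h\|_{L^1(E)}}{\pi\operatorname{dist}(z,E)}+\sum_{k\ge1}\frac{|h_k\tilde B(z_k)|}{|z-z_k|}.\tag{9}
$$

*Proof.* The first inequality in (8) is immediate. For the second, let $\tilde B$ have $N-1$ factors. As a function of $\zeta$, the quotient $\tilde B/B$ has modulus one and winding number $-1$ on the unit circle. Subtracting the sum of its principal parts in the disk leaves a holomorphic function, which cannot have negative winding number. That sum must therefore have modulus at least one somewhere on the circle. By (7), this gives $1\le CN\max_S|\tilde B|/m_N$.

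The sequence $\hat\tau_n$ is submultiplicative, so $\hat\tau_n^{1/n}$ converges. By (8), so does $m_N^{1/N}$.

For finite sums, (9) follows from the residue theorem applied to $\zeta(y)\tilde B(y)h(y)/(y-z)$ outside $E$. This function is $O(y^{-2})$ at infinity, and $|\zeta\tilde B|=1$ on both sides of $E$. Infinite sums follow by passing to the limit. ∎

**Lemma A.6.** *Fix a compact subset of $(0,\infty)^Q$ containing $\mathbb P$. For every large $N$, there are admissible data and orthonormal vectors $e_0,\dots,e_N$ such that, on this set,*
$$
\Big\|\mathfrak u^p-\frac1{\sqrt N}\Big(e_0+\sum_{j=1}^N\frac{e_j}{p_q-\sigma_j}\Big)\Big\|\le m_N^2 .\tag{10}
$$
*For these data, some $N$-dimensional space $W_N$ satisfies $\mathcal L_\mu(W_N)\le Cm_N^2$. For $p$ in the compact set with $p_q\notin E$,*
$$
\omega_p(\epsilon)\ge c\,N^{-3/2}\,\frac{\min\{\epsilon,m_N\}}{|B(p_q)|}.\tag{11}
$$

*Proof.* Write $\sigma_j=\sigma(\lambda_j)$. Choose unit vectors $e_j\in H_q$ in the spectral subspaces of $K_q$ associated with small disjoint intervals around the $\lambda_j$. In case (a), these subspaces are infinite-dimensional. Since $T_{q'}|_{H_q}$ is compact, we can also make $\|T_{q'}e_j\|$ arbitrarily small for all $q'\ne q$. In case (b), there is no other inclusion. In both cases,
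$$\mathscr B^pe_j-\tfrac12(1-\lambda_j)(p_q-\sigma_j)e_j$$
can be made arbitrarily small, uniformly on the compact set. Take a unit vector $e_0\in H_0^1(\Omega_q)$. The admissible data
$$
w=\frac{e_0}{\sqrt N},\qquad f=\frac1{\sqrt N}\sum_{j=1}^N\frac{1-\lambda_j}2\,e_j
$$
then satisfy (10).

The function $r=B+1/B$ is invariant under $\zeta\mapsto1/\zeta$. It is therefore a real rational function of $z$, of the form
$$r(z)=r_0+\sum_{j=1}^N\frac{r_j}{z-\sigma_j},\qquad r_j=\frac1{B'(\sigma_j)}\quad(j\geq1).$$
It satisfies $|r|\le2$ on $E$ and $|r|\ge1/|B|$ on $(0,\infty)\setminus E$. By (7), $\max_{j\ge1}|r_j|\asymp1/m_N$. The bound on $E$ then gives $|r_0|\le CN/m_N$. Thus the Euclidean norm $|\mathbf r|$ of $(r_0,\dots,r_N)$ lies between $c/m_N$ and $CN/m_N$.

Let $W_N=\{\sum_{j=0}^Ny_je_j:\sum_{j=0}^Ny_jr_j=0\}$. By (10),
$$
\Big|\operatorname{dist}(\mathfrak u^p,W_N)-\frac{|r(p_q)|}{\sqrt N\,|\mathbf r|}\Big|\le m_N^2 .
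$$
The distance is therefore at most $Cm_N$ on $\mathbb P$. For large $N$ and $p_q\notin E$, it is at least $cN^{-3/2}m_N/|B(p_q)|$. Multiplying the data by $c\min\{1,\epsilon/m_N\}$ proves (11). ∎

*Proof of the lower bound on $\omega_p$ in Theorem 2.3.* Taking $f=0$ and $w\perp W$ of norm $c\epsilon$ shows that $\omega_p(\epsilon)\ge c\epsilon$. This settles the case $\min_q\theta_q(p_q)=1$.

Otherwise, choose $q$ attaining the minimum $\theta<1$. Then $p_q\notin E_q$ and $\Sigma_q$ has positive capacity, so we are in case (a). Choose $j$ with $\max_S|B_j|=m_N$. The set $S$ has harmonic measure $1-\theta$ at $p_q$, and $|B_j|\le1$ everywhere. The two-constants theorem [19, Section 4.3] gives the last inequality in
$$
c^N\le|B(p_q)|\le|B_j(p_q)|\le m_N^{1-\theta}.\tag{12}
$$
The first inequality holds because $p_q\notin S$. By (7), (12) and Lemma A.5, $\lim m_N^{1/N}\in(0,1)$. The largest $N$ with $m_N\ge\epsilon$ therefore satisfies $N=O(L)$ and $m_N=\epsilon^{1+o(1)}$. Now (11) and (12) give $\omega_p(\epsilon)\ge\epsilon^{\theta+o(1)}$.

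The last assertion of the theorem holds because $\Sigma_q$ has zero harmonic measure in $\widehat{\mathbb C}\setminus(E_q\cup\Sigma_q)$ exactly when it has zero capacity. ∎

*Proof of Theorem 2.4.* Here $S$ accumulates only at $-1$. Since the Fekete points are distinct, only a bounded number of them lie outside any given neighborhood of $-1$. Thus, locally uniformly in $p\in(0,\infty)\setminus E$ and uniformly in $j$,
$$
|B(p)|=e^{-(g(p)+o(1))N},\qquad |B_j(p)|=e^{-(g(p)+o(1))N},\tag{13}
$$
where $g=-\log|\beta_{-1}|$ is the Green function of $\widehat{\mathbb C}\setminus E$ with pole at $-1$. The map $t$ sends this pole to infinity, which gives the stated formula for $g$.

Let $\mathcal L_\mu(W)\le\epsilon^2$ and let $\phi\perp W$ be a unit vector. Expanding in an eigenbasis of $K$ shows that $h(z)=\langle\mathfrak u^z,\phi\rangle$ has the form in Lemma A.5, with
$$\sum_{k\ge1}|h_k|\le\frac2{1-\|K\|},\qquad \|h\|_{L^1(E)}\le C\epsilon .$$
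Apply (9) with $\tilde B=B_j$, where $\max_S|B_j|=m_N$. Together with (11) and (13), this gives
$$
e^{(g(p)+o(1))N}\min\{\epsilon,m_N\}\le\omega_p(\epsilon)\le e^{(g(p)+o(1))N}(\epsilon+m_N).
$$
Let $N(\epsilon)$ be the least $N$ with $m_N\le\epsilon$. It tends to infinity because every $m_N$ is positive. Using $N(\epsilon)$ on the right and $N(\epsilon)-1$ on the left, we obtain
$$\log(\omega_p(\epsilon)/\epsilon)\sim g(p)N(\epsilon).$$

It remains to show that $N(\epsilon)\sim\nu(\epsilon)$. The map $\sigma$ is bi-Lipschitz on $\operatorname{spec}K$, so (8) gives $m_N=e^{O(N)}\tau_{N-1}$. Compactness of $K$ implies $\tau_n^{1/n}\to0$, as one sees by placing one node at each eigenvalue outside a small neighborhood of zero and all other nodes at zero. By submultiplicativity, for any fixed $\delta,M>0$ and all large $n$,
$$
\tau_{n+\lceil\delta n\rceil}\le e^{-Mn}\tau_n .\tag{14}
$$
Factors $e^{O(n)}$ are thus absorbed by increasing the index by $\delta n$. This gives $N(\epsilon)\le(1+o(1))\nu(\epsilon)$, and the reverse inequality follows in the same way. ∎

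*Proof of Proposition 2.5.* Take the data of Lemma A.6, with a compact set that contains the test parameters. Comparison with $W_N$ gives $\epsilon_N\le Cm_N$. Since $\dim W\le N$, there is a unit vector $\phi=\sum_{j=0}^N\phi_je_j$ orthogonal to $W$. Put
$$h(z)=\phi_0+\sum_{j=1}^N\frac{\phi_j}{z-\sigma_j}.$$
By (10), $\|h\|_{L^1(E)}\le C\sqrt N(\epsilon_N+m_N^2)$, which tends to zero. For large $N$, some $j\ge1$ must then have $|\phi_j|\ge c/N$, since otherwise $|h|\ge1/2$ on $E$.

The function $F=\zeta Bh$ is holomorphic outside $E$. Fix a domain $G=\{|\zeta|<\rho_0\}$, with $\rho_0<1$, that contains $S\cup J$. By (9) with $\tilde B=B$, and by (7),
$$
\sup_G|F|\le C\sqrt N(\epsilon_N+m_N^2),\qquad |F(\sigma_j)|=|\zeta(\sigma_j)B'(\sigma_j)\phi_j|\ge\frac{c\,m_N}N .
$$
For large $N$, it follows that
$$cN^{-3/2}m_N\le\epsilon_N\le Cm_N,\qquad |F(\sigma_j)|\ge cN^{-3/2}\sup_G|F| .$$
The harmonic measure of $J$ in $G\setminus J$ is bounded away from zero on $S$. The two-constants theorem therefore gives $\max_J|F|\ge N^{-C}m_N$. At a point $p_q\in J$ where this maximum is attained, (10) yields
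$$
\|u^{p,W}-\mathfrak u^p\|\ge N^{-1/2}|h(p_q)|-m_N^2\ge\frac{N^{-C'}\epsilon_N}{|B(p_q)|}.
$$
In case (a), the claim follows from (12) with $\theta=\theta_q(p_q)$. In case (b), it follows from (13), because $\epsilon_N\ge C^{-N}\tau_{N-1}$ and (14) imply $\nu(\epsilon_N)\le(1+o(1))N$. ∎

**Remark A.7.** Consider any linear parametric problem for which (1) holds with locally uniform constants, with $\mu$ as above. Suppose that, after a diffeomorphic change of parameters $y=y(p)$, the map $y\mapsto D(y)\mathfrak u^p$ is entire for some entire scalar function $D$ that does not vanish at the physical parameters. On any box, its Taylor remainders $\delta_n$ satisfy $\delta_n^{1/n}\to0$. For a unit vector $\phi\perp W$, apply (5) to the real and imaginary parts of the Taylor polynomial of $D\langle\mathfrak u^p,\phi\rangle$, on a box containing both the training and test sets. As in Theorem 2.1, this gives
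$$\|u^{p,W}-\mathfrak u^p\|\le C^n(\epsilon+\delta_n)$$
on every compact test set. The first $n\geq1$ with $\delta_n\le\epsilon$ is $o(L)$, so the error is at most $\epsilon^{1-o(1)}$.
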